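# On the Power of Predictions in B-Trees: Randomized Dynamic Optimality Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a self-adjusting B-tree can gain from knowing its future accesses. For binary search trees, the dynamic optimality conjecture says that the gain is a constant factor. We disprove the corresponding statement for B-trees, even for randomized algorithms facing an oblivious adversary. We work in the model of Demaine, Iacono, Koumoutsos and Langerman, where searches are served by pointer moves, splits, joins and rotations.

Every randomized online B-tree on $n$ keys has competitive ratio $\Omega(\log\min\{\log B,\log_B n\})$. This is unbounded whenever both $B$ and $\log_B n$ grow, and it is $\Omega(\log\log n)$ for $B=2^{\sqrt{\log n}}$. When $n$ exceeds a tower of height $\operatorname{polylog}B$, the ratio is $\Omega(\log B/\log\log B)$, even if the online tree may store $B^{\log B}$ keys per node. As a function of $B$, this is optimal up to a factor $O(\log\log B)$ unless the conjecture for binary trees is false.

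## 1 Introduction

Learning-augmented search trees use predictions to decide which keys to keep near the root. Chen, Cao, Stepin and Chen [CCSC25] turn predicted scores into Treap priorities, and obtain static optimality and the working-set bound for both binary search trees (BSTs) and B-trees. They also point out a tension in this line of work. If the dynamic optimality conjecture [ST85] holds, then no predictor improves on the best online BST by more than a constant factor.

B-trees are the structures that learned indexes were designed to replace [KBC+18], and the evidence for them pointed the same way. The working-set bound can be attained without predictions, and it is dynamically optimal among B-trees whose leaves have equal depth [BDL08]. For general B-trees, Demaine, Iacono, Koumoutsos and Langerman [DIKL19] proposed a conjecture under which dynamic optimality would carry over from BSTs. This leaves three questions.

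> - Can predictions make a B-tree asymptotically faster than every online B-tree, including randomized ones such as B-Treaps?
> - For which block sizes does this happen?
> - How large can the gain be?

We show that the gain is unbounded whenever $B\to\infty$ and $\log_B n\to\infty$. Neither condition is an artifact. For bounded $\log_B n$, a balanced tree is constant-competitive, and for bounded $B$ the question is the BST question itself. We also show that for sufficiently large $n$, predictions can be worth almost the entire factor $\log B$ that separates B-trees from BSTs.

### 1.1 Overview

**Where to cut.** Our access sequences follow slowly changing links in a reference tree. A B-tree should keep linked vertices in one node. Each vertex links to many others, so the size of that node grows exponentially along a chain of links, and long chains must be cut. An access pays for each cut it crosses. We choose link lengths at many scales, which forces an online tree to cut a constant fraction of the links.

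**A nearly logarithmic separation.** Suppose that vertices have scores which increase by exactly one along every link. It then suffices to cut where the score is divisible by $h\approx\log B/\log\log B$. In Section 3, each new set of links involves a fresh coordinate of the vertex addresses. Such scores therefore always exist in hindsight, but they depend on future links.

**A separation for all growing parameters.** Fresh coordinates require very many keys. In Section 4 we instead let each link be cut at any of about $A$ positions, which are tested at random times. An online tree is caught at the average rate. A tree with predictions can choose a position that stays untested about $\log A$ times longer.

Our results, both in the model of [DIKL19] and against oblivious adversaries, are as follows.

- The randomized competitive ratio is $\Omega(\log B/\log\log B)$ once $n$ exceeds a tower of height $\operatorname{polylog}B$ (Theorem 3.1).
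- It is $\Omega(\log\min\{\log B,\log_B n\})$ for all $n\ge B$ (Theorem 4.1).

We prove no new upper bound for online algorithms.

### 1.2 Related Work

The closest work is [DIKL19]. It defines the model, gives the $O(\log\log n)$-competitive Belga B-tree for $B=\log^{O(1)}n$, and speeds up static BSTs by a factor $\Theta(\log B)$ using randomization. We know of no published superconstant lower bound on the competitive ratio in this model. Bender, Farach-Colton and Kuszmaul [BFK22] study a different model, with buffered updates, which our results do not address.

For BSTs, Tango trees are $O(\log\log n)$-competitive [DHIP07]. The same bound was recently shown for Greedy [Lew26], and nearly the same for splay trees [CHH+26]. Constant competitiveness is known within weight-balanced trees [IP26].

Several of our tools have earlier sources. Tracking the highest node that meets an interval goes back to Wilber [Wil89]. Multiscale links come from depth-robust graphs [EGS75], and Lemma 2.5 is a form of the local repetition lemma [FKT17]. The fresh coordinates were suggested by component-merging lower bounds for online graph partitioning [HNRS21]. The logarithmic gain in Section 4 is the one behind the randomized paging lower bound [FKL+91].

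## 2 B-Trees as Families of Intervals

Logarithms are binary unless a base is given.

**Definition 2.1 (B-tree model [DIKL19]).** A B-tree is a search tree on $[n]$ whose nodes hold between $1$ and $B-1$ keys. Leaves may have different depths. Each access places a pointer at the root, at unit cost, and must bring it to the requested key. The following operations also have unit cost:

- moving the pointer along an edge;
- splitting a node at an interior key, which moves to the parent or to a new root;
- the inverse join;
- rotating an edge, which promotes or demotes keys at the two ends of the child.

A randomized online algorithm is *$c$-competitive* if its expected cost is at most $c\cdot\mathrm{OPT}_B(X)+f(n,B)$ for every initial tree and every fixed sequence $X$. Here $\mathrm{OPT}_B$ is the offline optimum.

By Yao's principle, it suffices to give distributions over arbitrarily long sequences on which every deterministic online algorithm is much more expensive than $\mathrm{OPT}_B$ in expectation.

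### 2.1 Ranges and Labels

The *range* of a node is the interval of keys in its subtree. Let $T_t$ be the tree just before access $t$. The *charge* of that access is the depth of the requested key in $T_t$, plus the number of ranges that occur in exactly one of $T_t$ and $T_{t+1}$.

Each operation changes at most three ranges and changes any depth by $O(1)$. The charge is therefore $O(\text{cost})$. We prove our lower bounds for the charge, so they also apply to algorithms that rebuild freely and pay for each node read or written.

**Definition 2.2.** For an interval $I$, let $\operatorname{top}(I)$ be the lowest node whose range contains $I$. Let $W(I)\ge1$ be the number of keys of $I$ stored in that node. The *label* of $I$ in base $b$ is $\phi(I)=\lfloor\log_b W(I)\rfloor$. A subinterval $I'\subseteq I$ is *attached* to $I$ if $\operatorname{top}(I')=\operatorname{top}(I)$, and *detached* otherwise. The interval $I$ is *disturbed* when a range with an endpoint in $I$ appears or disappears.

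**Observation 2.3.**

(a) $I'$ is detached from $I$ if and only if some range contains $I'$ but not $I$. Such a range has an endpoint in $I$. In a chain of nested intervals around a key, the number of detached consecutive pairs is at most the depth of the key.

(b) Among pairwise disjoint subintervals of $I$, fewer than $b$ are attached to $I$ and have label at least $\phi(I)$.

(c) While $I$ is undisturbed, the labels of its subintervals and the attachments among them do not change.

*Proof.* Part (a) follows from the definition. For (b), the values $W$ of disjoint attached subintervals sum to at most $W(I)<b^{\phi(I)+1}$. For (c), $W(I')$ counts the keys of $I'$ that lie only in ranges containing all of $I'$. Any range that meets $I'$ without containing it has an endpoint in $I'$. Attachments are covered by (a). ∎

### 2.2 Layouts

We describe instances on $n'$ *items*, where $4n'+2\le n$. Item $j$ consists of the keys $4j-1$ and $4j$, and a request for it is a request for $4j$. An interval $[j,j']$ of items stands for the key interval $[4j-1,4j']$. Keys above $4n'+2$ are never requested.

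A *layout* is a laminar family of item intervals, called *brackets*. The *entries* of a bracket are the maximal brackets properly inside it and its items outside them. The entries of the root are the maximal brackets and the unbracketed items. The *width* of a layout is the largest number of entries of a bracket or of the root.

For large $B$, a layout of width at most $B/20$ defines a B-tree. Each bracket is the range of a non-root node, and the keys above $4n'+2$ form a fixed subtree of the root. Our instances start from a fixed balanced layout.

**Lemma 2.4 (Rebuilding).** Let $B\ge100$, and take two layouts of width at most $B/20$. Call a bracket *changed* if it belongs to only one of them, and *affected* if it is changed or contains a changed bracket. If $k$ brackets are affected, one layout can be turned into the other with $O(k+1)$ operations. In particular, $O(n')$ operations always suffice.

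The proof is in Appendix A.

### 2.3 Multiscale Jumps

Given $\Lambda\ge2$, put $\kappa=\lceil200\ln\Lambda\rceil$ and $\Delta=2^\kappa$. A *jump* from an integer $i$ is drawn as follows. Choose $e\in\{0,\dots,\kappa-1\}$ uniformly, and partition the integers into the intervals $(j2^e,(j+1)2^e]$. Then choose $i'$ uniformly in the interval following the one that contains $i$.

Write $P(i,i')$ for the jump probabilities. Then
$$\sum_{i\in\mathbb Z}P(i,i')=1,\qquad Z:=\sum_{i\le0<i'}P(i,i')=\frac{\Delta-1}{\kappa}.\tag{1}$$

**Lemma 2.5.** Let $D$ be a multiple of $\Delta$, and let $f:[D]\to\mathbb R$ take at most $\Lambda$ values. For uniform $i\in[D]$ and a jump $i'$ from $i$,
$$\Pr[\,i'\le D\text{ and }f(i')\ge f(i)\,]\ge 1/5.$$

*Proof.* Let $b_e$ be bit $e$ of $i-1$. By the chain rule, with information measured in nats,
$$\sum_{e<\kappa}\mathrm I\big(f(i);b_e\mid\text{bits above }e\big)\le\ln\Lambda .$$
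Fix $e$ and the higher bits. Let $\gamma$ be the total variation distance between the laws of $f(i)$ given $b_e=0$ and given $b_e=1$. By Pinsker's inequality, the corresponding mutual information is at least $\gamma^2/2$. Averaging over $e$ and the higher bits gives $\mathbb E\gamma\le\sqrt{2\ln\Lambda/\kappa}\le1/10$.

With probability $1/2$ we have $b_e=0$. In that case $f(i)$ and $f(i')$ are independent samples from the two laws, so $f(i')\ge f(i)$ with probability at least $1/2-\gamma$. The total is at least $\frac12(\frac12-\frac1{10})$. ∎

## 3 A Nearly Logarithmic Separation

**Theorem 3.1.** For every sufficiently large $B$ there is an $n_0(B)$, bounded by a tower of twos of height $(\log B)^{O(1)}$, with the following property. For all $n\ge n_0(B)$, every randomized online B-tree on $n$ keys has competitive ratio $\Omega(\log B/\log\log B)$. This holds even if the online tree, but not the offline one, may store $B^{\log B}$ keys per node.

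**Proof Plan.** Each access follows $\ell$ links in expectation. We first show that an online tree cannot adapt to a link before it moves (Lemma 3.2). It must then cut a constant fraction of the links and pay $\Omega(\ell)$ per access (Lemmas 3.3 and 3.4). We then construct scores from the future links (Lemma 3.5), and a B-tree that uses them to pay $O(\ell/h)$ per access (Lemmas 3.6–3.8).

### 3.1 The Access Sequence

Let $M=\lceil\log B\rceil$ and $\Lambda=M^2+1$. Labels are in base $2$, so they take at most $\Lambda$ values. With $\Delta$ and $Z$ from Section 2.3, set
$$D=K=\Delta^2,\quad \tau=D^8,\quad s=\tau^2,\quad \ell=D/Z,\quad h=\Big\lfloor\frac{M}{40\log D}\Big\rfloor .$$
Then $h=\Theta(\log B/\log\log B)$ and $h\le\ell\le D$. Define
$$U_D=1,\qquad U_{i-1}=sK^{U_i}U_i,\qquad V_i=U_0/U_i .$$
All $U_i$ and $V_i$ are powers of two.

**Reference tree.** The reference tree has levels $0,\dots,D$. The children of a vertex of level $i-1$ are indexed lexicographically by pairs $(a,j)\in[K]^{U_i}\times[s]$. We call $a$ the *digit string* of the child. The $s$ siblings with the same digit string form a *block*. Level $i$ has $V_i$ vertices.

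Every vertex $x$ has one item. Its interval $I_x$ consists of that item followed by the intervals of its children. We apply Definition 2.2 to vertices through their intervals.

**Time.** The sequence has length $m=\tau U_0$. For level $i$, time is divided into $U_i$ *steps* of length $\tau V_i$. Let $r_i(t)$ be the index of the step containing $t$. For $i<D$, these steps are grouped into *epochs* of $U_{i+1}$ steps. Each epoch of level $i$ lies within a single step of every deeper level.

At time $t$, the *color* of a vertex of level $i\ge1$ is digit number $r_i(t)$ of its digit string. The root has color $1$. A *group* consists of $K$ sibling blocks whose digit strings differ only in this digit. It has $Ks$ vertices and one block of each color.

**Links.** For each level $i<D$, epoch and color, independently draw a *cursor* $(i',\omega)$.

- For $i\ge1$, the level $i'$ is a jump from $i$, and the cursor is *void* if $i'>D$.
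- For the root, $i'\ge1$ has probability $Z^{-1}\sum_{j\le0}P(j,i')$.
- Number the $g$ groups of level $i'$ below a vertex of level $i$ lexicographically by relative address, omitting the color digit and the position within the last block. The offset $\omega$ is uniform modulo $g$.

In step $p$ of the epoch, the cursor points to group $\omega+p\bmod g$ below each vertex of level $i$. Since $g\ge K^{U_{i+1}-1}\ge U_{i+1}$, no group repeats within the epoch. Let $\operatorname{link}_t(x)$ be the group below $x$ selected by the cursor of $x$'s current color. There is no link if that cursor is void or $x$ is a leaf.

**Accesses.** Access $t$ starts at the root and repeatedly moves to a uniformly random member of the current vertex's link. It requests the item of the first vertex that has no link.

The levels of this walk form a Markov chain. By (1) and induction, it visits each level in $[D]$ with probability $1/Z$. It therefore makes $\ell$ hops in expectation.

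### 3.2 Lower Bound for Online B-Trees

Fix a deterministic online algorithm and its starting tree. Let $C$ be its expected charge per access. We will show that $C=\Omega(\ell)$, so we may assume $C\le D$.

For a level $i<D$, make the following choices with randomness independent of the run:

- a uniform time $t$, whose level-$i$ epoch starts at time $t_0$;
- a uniform vertex $x$ of level $i$;
- a uniform member $y$ of $\operatorname{link}_t(x)$;
- a *fresh* target $y'$, obtained by drawing a new level $i'$ as for a cursor, and then a uniform descendant of $x$ at that level.

Either target may fail to exist, and events about a missing target are false. The cursors of this epoch are independent of $T_{t_0}$ and of the cursors of other levels. Given that tree, those other cursors, $t$ and $x$, the targets $y$ and $y'$ have the same law.

**Lemma 3.2.** Each of $y$ and $y'$ is disturbed between $T_{t_0}$ and $T_t$ with probability at most $\varepsilon:=2D^2/\tau$.

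*Proof.* Fix the run and the epoch, and let $c$ be the number of range changes in the epoch. They disturb at most $2Dc$ vertices below level $i$.

A given group is the link of its level-$i$ ancestor in at most $K$ steps of the epoch. So a given vertex equals $y$ with probability at most
$$\frac1{V_i}\cdot\frac K{U_{i+1}}\cdot\frac1{Ks}=\frac1{V_iU_{i+1}s}.$$
It equals $y'$ with probability at most $1/V_{i+1}$, which is no larger. Since $\mathbb Ec\le C\tau V_iU_{i+1}$, both probabilities in the lemma are at most $2DC\tau/s\le\varepsilon$. ∎

Let $\delta_i$ be the probability that $y$ is detached from $x$ in $T_t$, and put $\delta_D=0$.

**Lemma 3.3.** $C\ge Z^{-1}\sum_{i=1}^D\delta_i-o(1)$.

*Proof.* Let $F_t(v)\in[0,D]$ be the expected number of detached hops in a walk from $v$, given $T_t$ and the links at time $t$. Set $F_t=0$ on missing targets. Let $f_i=\mathbb EF_t(x)$ for uniform $t$ and uniform $x$ of level $i$. Then $f_i=\delta_i+\mathbb EF_t(y)$, and $C\ge f_0$ by Observation 2.3(a).

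Links of deeper levels are constant during the epoch. Hence $F_t$ and $F_{t_0}$ agree on undisturbed deeper vertices, and
$$\mathbb EF_t(y)\ge\mathbb EF_{t_0}(y)-\varepsilon D=\mathbb EF_{t_0}(y')-\varepsilon D\ge\mathbb EF_t(y')-2\varepsilon D.$$
Given its level $i'$, the vertex $y'$ is uniform and independent of $t$ and the run. So $f_i\ge\delta_i+\mathbb Ef_{i'}-2\varepsilon D$, where $f_{i'}=0$ for $i'\ge D$. Unrolling along the Markov chain gives $f_0\ge Z^{-1}\sum_{i\ge1}\delta_i-2\varepsilon D^2$. ∎

**Lemma 3.4.** $D^{-1}\sum_{i=1}^D\delta_i\ge1/100-o(1)$.

*Proof.* For a group $G$, let $\Phi(G)$ be the $\lceil|G|/10\rceil$-th largest label of its members in $T_t$. Define
$$u(G,z)=\min\Big\{1,\ 10\cdot\frac{|\{v\in G:\phi(v)\ge z\}|}{|G|}\Big\},$$
and set $u=0$ for a missing group. Note that $u(G,z)=1$ whenever $\Phi(G)\ge z$. Define $u^0$ in the same way from the labels in $T_{t_0}$.

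Fix $1\le i<D$. Let $G$ be the group of $x$, let $H=\operatorname{link}_t(x)$, and let $H'$ be the group of $y'$.

Condition on $t$, $G$ and $T_{t_0}$. Let $Y_k(z)$ be the average of $u^0(\operatorname{link}_t(v),z)$ over the vertices $v\in G$ of color $k$. It depends only on cursor $k$, so $Y_1(z),\dots,Y_K(z)$ are independent variables in $[0,1]$. Bounding the variance and summing over the $\Lambda$ label values gives
$$\mathbb E\max_z\Big|\frac1K\sum_k\big(Y_k(z)-\mathbb EY_k(z)\big)\Big|\le\frac{\Lambda}{\sqrt K}=o(1).$$
Here $\frac1K\sum_kY_k(z)$ is the average of $u^0(H,z)$ over $x\in G$. Likewise, $\frac1K\sum_k\mathbb EY_k(z)$ is the average of $u^0(H',z)$ over $x\in G$ and $y'$. The bound is uniform in $z$, so we may substitute $z=\Phi(G)$. By Lemma 3.2, replacing $u^0$ by $u$ changes each expectation by at most $10\varepsilon$. Therefore
$$\Pr[\Phi(H')\ge\Phi(G)]\le\mathbb E\,u(H',\Phi(G))\le\mathbb E\,u(H,\Phi(G))+o(1).$$

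At most a tenth of $G$ has label above $\Phi(G)$. By Observation 2.3(b), at most one member of $H$ is attached to $x$ and has label at least $\phi(x)$. Thus
$$\mathbb E\,u(H,\Phi(G))\le\tfrac1{10}+10\Pr[\phi(y)\ge\phi(x)]\le\tfrac1{10}+10\Big(\delta_i+\frac1{Ks}\Big).$$

Finally, fix the run and $t$, and take a uniform root-to-leaf path. Apply Lemma 2.5 with $f(i)$ equal to the value of $\Phi$ on the group of the path's level-$i$ vertex. This shows that $\Pr[\Phi(H')\ge\Phi(G)]$, taken as $0$ for $i=D$, averages at least $1/5$ over $i\in[D]$. Comparing with the last two displays proves the lemma. ∎

### 3.3 A Learning-Augmented B-Tree

Our tree uses the current cursors and one table of integers, computed from the future before the first access.

**Lemma 3.5.** For every outcome of the cursors, the non-root vertices have integer scores $\psi_t(x)$ with two properties. The score of $x$ is constant during each step of its level, and $\psi_t(y)=\psi_t(x)+1$ for all $y\in\operatorname{link}_t(x)$.

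*Proof.* We choose integers $\theta(i,r,k)$ for every level $i\ge1$, step $r$ and color $k$. If $a_1,\dots,a_i$ are the digit strings on the path to $x$, set
$$\psi_t(x)=\sum_{j\le i}\ \sum_{r\le U_j}\theta\big(j,r,a_j(r)\big)\;-\;\theta\big(i,r_i(t),a_i(r_i(t))\big).$$
The color digit cancels, so the score is constant on each group.

Let $x$ have level $i$ and color $k$ in step $r$, and let $y$ belong to its link. Then $\psi_t(y)-\psi_t(x)=\theta(i,r,k)+\Sigma$. Here $\Sigma$ sums $\theta$ over the digits in the address of $y$ relative to $x$, except for the color digit of $y$. These digits are determined by $(i,r,k)$, and they all belong to deeper levels.

We can therefore process the levels from the bottom up and set $\theta(i,r,k)=1-\Sigma$. Where there is no link, set $\theta(i,r,k)=0$. ∎

**Routes.** A vertex $x$ and a non-void cursor of its level define a *route*: the path from $x$ to the parent of the selected group. The route *marks* the $K$ blocks of that group, and the block containing each of its vertices other than $x$. At most $q=DK^2$ blocks of children of any vertex are marked.

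The route given by the color of $x$ is *active*. A vertex is *busy* if it lies on the active route of a proper ancestor. The *owner* of $v$ is the highest vertex whose active route contains $v$. The *heir* of $v$ is the next vertex on that route. Either may fail to exist.

**The layout.** Each vertex $v$ places the following brackets on its children.

1. For each $e\ge0$, partition the blocks into aligned *segments* of $2^e$ blocks. A segment is *free* if it has no marked block. Bracket every free segment, and every maximal *run* of consecutive free segments of length $2^e$.
2. Bracket every marked block that is not part of the link of $v$'s owner. In the block containing the heir, bracket instead the parts to the left and right of the heir.
3. Bracket every child, other than the heir, that is busy or has score divisible by $h$.

This family is laminar. Aligned segments are nested or disjoint, and a free segment or a run lies within one run of each smaller segment length. Rule 1 keeps the blocks near a mark shallow, as in finger search.

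**Lemma 3.6.** The layout has width at most $B/20$.

*Proof.* Let $w(v)$ be the number of entries that $I_v$ would have as a bracket. It counts the item of $v$ and at most $2q+2$ brackets from rules 1 and 2. The remaining entries come from the heir or from the members of the owner's link.

The heir has the same owner as $v$. Following heirs to the end of the route gives
$$w(v)\le D(2q+3)+Ks+\sum_y w(y),$$
where $y$ ranges over the unbracketed members of the owner's link.

Such a $y$ is not busy, so it is its own owner if it has one. Its score is not divisible by $h$. By Lemma 3.5, the recursion ends within $h$ rounds, and $w(v)\le D^{O(1)}(Ks)^h$.

A bracket within one block has at most $s\max_v w(v)$ entries. A larger bracket has at most three: a segment consists of two halves, and a run consists of at most one run of the next length and at most two segments. Finally, $(Ks)^h\le2^{17M/40}$ and $D=M^{O(1)}$. ∎

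**Lemma 3.7.** The expected depth of a request is $O(\ell/h)$.

*Proof.* The walk passes only through marked blocks, so at most $2D$ brackets contain the request.

Each ancestor of a group makes at most one of its members busy. Hence the walk lands on some busy vertex with probability at most $D^2/(Ks)$, and this case contributes $o(1)$.

Otherwise, each vertex of the walk owns its whole active route. The only brackets around the request then belong to walk vertices whose score is divisible by $h$. Their expected number is at most $1+\ell/h$. ∎

**Lemma 3.8.** Maintaining the layout costs $O(m)$ in total.

*Proof.* We count affected brackets and apply Lemma 2.4. Consider a moment when new steps begin exactly at levels $0,\dots,i$. Only the routes, colors and scores of these levels change. The vertices of levels less than $i$ place $O(V_i)$ brackets in all.

Call a vertex of level at least $i$ *touched* if it lies on an old or new route starting at a level at most $i$. There are $O(V_iKD)$ touched vertices. The other vertices of these levels have no touched descendants, and their brackets are unaffected.

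A touched vertex $v$ has $O(q)$ brackets from rule 2. It also has $O(q)$ affected brackets from rule 3, since each surrounds a child on an old or new route through $v$. So far we have counted $O(V_iD^5)$ brackets.

For rule 1, let $\nu(v)$ be the number of values $e$ for which the set of free segments of length $2^e$ changes. These values form an initial interval. For each of them, there are $O(q)$ runs and $O(q)$ segments that change status.

Every other rule-1 bracket is present in both layouts and consists of blocks unmarked in both. It contains no touched vertex and no changed segment. By maximality, it properly contains no run. It is therefore unaffected, and rule 1 contributes $O(q\,\nu(v))$ brackets.

It remains to sum $\nu$. Each unit of $\nu(v)$ is caused by a mark that appears, disappears, or moves to another segment of length $2^e$. Each such event concerns at most two vertices.

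Consider an epoch of level $j$, which has $L=U_{j+1}$ steps. Its routes carry $O(V_jD^2)$ marks. A cursor's group number increases by one per step. The segment of length $2^e$ containing one of its marks does not depend on the last $\max\{0,e-\log K\}$ bits of that number. So the mark causes at most $3+KL/2^e$ events for this $e$.

The vertices on these routes have at most $K^L$ blocks of children, so $e\le L\log K$. Summing over $e$ gives $O(KL)$ events per mark and epoch. This amounts to $O(V_jD^2Kq)=O(V_jD^6)$ affected brackets per step of level $j$.

Such a step has $\tau V_j$ accesses. Over all levels, we get $O(D^7/\tau)=o(1)$ affected brackets per access. ∎

*Proof of Theorem 3.1.* There are at most $2U_0$ items, so we take $n_0=8U_0+2$. The recurrence for $U_i$ bounds this by a tower of height $O(D)$.

Concatenate independent copies of the sequence. By Lemmas 3.3 and 3.4, an online algorithm pays $\Omega(m\ell)$ in expectation on each copy, whatever tree it starts from. The offline algorithm builds the first layout of each copy in $O(U_0)=O(m)$ operations. By Lemmas 3.6–3.8, it then pays $O(m\ell/h)$ in expectation. The ratio is $\Omega(h)$. ∎

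**Remark.** Theorem 3.1 of [DIKL19] states that $\mathrm{OPT}_2(X)=O(\log B\cdot\mathrm{OPT}_B(X))$. A BST is also a B-tree, so a constant-competitive BST is an $O(\log B)$-competitive B-tree. Improving our bound to $\omega(\log B)$ would therefore refute the dynamic optimality conjecture.

## 4 A Separation for All Growing Parameters

**Theorem 4.1.** For all $n\ge B\ge2$, every randomized online B-tree on $n$ keys has competitive ratio $\Omega(\log\mu)$, where $\mu=\min\{\log B,\log_B n\}$.

In particular, for fixed $\epsilon>0$ the ratio is $\Omega(\log\log n)$ whenever $(\log n)^\epsilon\le\log B\le(\log n)^{1-\epsilon}$.

**Proof Plan.** Each access passes through $A^2$ gadgets, where $A=\mu^{\Theta(1)}$. In each gadget, an online tree has a cut on the tested edge with probability $\Omega(1/A)$ (Lemma 4.2). It must then cross or remove that cut (Lemma 4.3). A tree with predictions pays only $O(1/(A\log A))$ per gadget (Lemmas 4.4 and 4.5).

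### 4.1 The Access Sequence

We may assume that $\mu$ is large. All parameters are redefined in this section. Let $A=\lfloor\mu^\alpha\rfloor$ for a small absolute constant $\alpha\le1/5$. Let $s$ be the largest power of two with $s^{A^4}\le B$, so that $s\ge2^A$. Labels are in base $s$ and take at most $\Lambda=2A^4$ values. With $\Delta=A^{O(1)}$ from Section 2.3, set
$$\ell=A^2,\quad H=2A+A\Delta,\quad N=s^A,\quad \tau=\lceil\sqrt s\,\rceil .$$

**Gadgets.** A gadget of tier $\ell+1$ is a single item. A gadget of tier $j\le\ell$ is a complete $s$-ary tree of depth $H$, in which every vertex carries a gadget of tier $j+1$. The interval $I_v$ consists of the gadget carried by $v$, followed by the intervals of its children.

The instance is one gadget of tier $1$. It has at most $s^{(H+1)\ell}$ items, which fit into $n\ge B^\mu$ keys if $\alpha$ is small enough.

Depths $2A+1,\dots,H$ of a gadget form $\Delta$ *stages* of $A$ depths each. Within a stage we number the depths by *positions* $0,\dots,A-1$. Vertices at position $0$ are *heads*, and those at position $A-1$ are *tails*.

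**Pointers.** Each tail has nine independent pointers. For a tail of stage $i$, a pointer draws a jump $i'$ from $i$. It is void if $i'>\Delta$. Otherwise it selects a uniform head of stage $i'$ below the tail. A tail draws its pointers at the start, and again after every $\tau$ visits to it.

**Accesses.** The accesses that enter a gadget are grouped into *episodes* of length $N$. Each episode independently chooses a uniform depth $d\in\{2A+1,\dots,H\}$ and a uniform vertex $r$ of depth $d-A$. Its accesses *visit* the $N$ descendants of $r$ at depth $d$, from left to right.

A visit to $u$ chooses a *target* $c$ as follows.

- If $u$ is not a tail, $c$ is a uniform child of $u$.
- If $u$ is a tail, choose a uniform pointer and let $c$ be a uniform child of its head. If the pointer is void, let $c=u$.

The access then continues in the gadget carried by $c$. We let the length $m$ tend to infinity with all other parameters fixed. The unfinished last episodes then have vanishing effect on averages.

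### 4.2 Lower Bound for Online B-Trees

Fix a deterministic online algorithm with expected charge $C$ per access. We will show that $C=\Omega(A)$, so we may assume $C\le A$.

Choose a time and a tier uniformly. They select a gadget $g$ and one of its episodes. Let $T^*$ be the tree just before the first access of that episode. Let $u$ be uniform among the episode's $N$ vertices, and let $c$ be its target. Apart from the last episodes, this is a uniform choice among all $m\ell$ visits.

Which episode of which gadget is selected depends only on earlier tiers. So, given $g$ and $T^*$, the depth of $u$ is uniform and $u$ is uniform at that depth.

**Lemma 4.2.** The target $c$ is detached from $u$ in $T^*$ with probability at least $1/(100A)$.

*Proof.* Let $p_j$ be this probability conditioned on $u$ having position $j$. We show that $\sum_jp_j\ge1/90-o(1)$.

Condition on $u$ being a tail. Number its current pointers $1,\dots,9$, and let $T^0$ be the tree when they were drawn. Draw a fresh pointer numbered $0$. For each non-void pointer $k$, let $y_k$ be a uniform tail below its head and in the same stage. Let $c_k$ be the child of that head above $y_k$. Give a missing $y_k$ the label $-1$.

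We first bound the probability that $c_k$ is disturbed between $T^0$ and $T^*$. One range change disturbs at most $2(H+1)\ell$ vertices. Each has at most $\Delta$ tail ancestors in its gadget, and each of those has at most $\tau$ visits before its next redraw. For any such visit, $c_k$ equals the disturbed vertex with probability at most $1/s$. There are at most $Cm$ changes in expectation, so the probability is at most $A^{O(1)}\tau/s=o(1)$.

Given $T^0$, the earlier tiers, the episode choices of $g$ and the selected visit, the ten pairs $(c_k,y_k)$ are independent and identically distributed. By symmetry and Observation 2.3(c), the following hold in $T^*$:
$$\Pr\big[\phi(y_0)>\max_{k\ge1}\phi(y_k)\big]\le\tfrac1{10}+o(1),\tag{2}$$
$$\Pr[y_k\text{ detached from }c_k]\le\Pr[y_0\text{ detached from }c_0]+o(1).\tag{3}$$

Apply Lemma 2.5 to the labels of the tails on a uniform root-to-leaf path of $g$. It gives $\Pr[\phi(y_0)\ge\phi(u)]\ge1/5$. By (2), a uniform $k\in[9]$ then satisfies $\phi(y_k)\ge\phi(u)$ with probability at least $1/90-o(1)$.

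The tail $y_k$ is uniform among $s^{A-1}$ candidates. By Observation 2.3(b), fewer than $s$ of them are attached to $u$ and have such a label. Thus $y_k$ is detached from $u$ with probability at least $1/90-o(1)$.

In that event, either $c_k$ is detached from $u$ or $y_k$ is detached from $c_k$. The first has probability $p_{A-1}$. For the second, use (3). By (1), the stage of $y_0$ takes each value with probability at most $1/\Delta$. Given its stage, $y_0$ is uniform and independent of $T^*$. A union bound over the edges from $c_0$ to $y_0$ gives $p_1+\dots+p_{A-2}$. ∎

**Lemma 4.3.** $C=\Omega(A)$.

*Proof.* Take a visit whose target is detached in $T^*$, and fix a range $J$ of $T^*$ that contains $I_c$ but not $I_u$. There are three cases.

*$J$ is present at the time of the visit.* Then it contributes to the depth of the request. Different tiers of one access give different ranges. These visits number at most the total charge.

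*$J$ has disappeared, and it lies within $g$.* Then $J$ is shorter than $g$ and at least as long as a gadget of the next tier, so it determines $g$. The time of its disappearance determines the episode. It has an endpoint in at most two of the visited intervals. These visits number at most twice the total charge.

*$J$ does not lie within $g$.* Call a vertex of $g$ *frayed* if its interval contains an endpoint of a range of $T^*$ that does not lie within $g$. In this case the episode's vertex $r$ is frayed.

A range that starts in $I_r$ and extends beyond $g$ contains every vertex of $g$ of the same depth to the right of $r$. The symmetric statement holds on the left. So all but $2N\ell$ of the frayed vertices at this depth lie in at least $N\ell$ ranges.

There are at least $s^{A+1}$ candidates for $r$, so it is one of the exceptions with probability at most $2\ell/s$. Otherwise the first request of the episode has depth at least $N\ell$. This pays for all visits of the at most $\ell$ episodes that begin with that request.

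Adding the cases and using Lemma 4.2, we get $\ell/(100A)\le4C+2\ell^2/s+o(1)$. ∎

### 4.3 A Learning-Augmented B-Tree

For each head $w$ and each episode of its gadget, we will choose a position $k_w\in\{1,\dots,A-2\}$. The descendants of $w$ at this position of its stage are *holes*.

A gadget has one *route* from each tail to the head of each non-void pointer. It has one more from its root to the parent of the vertex to be visited next. A vertex lies on at most $q=9\Delta+1$ routes. Its *owner* is the highest starting vertex of these routes, if there are any.

A vertex is *wide* in either of two cases:

- it ends a route of its owner;
- it lies in a stage and on no route, and is neither a tail nor a hole.

A child $v'$ of $v$ is *open* in either of two cases:

- it lies on a route of $v$'s owner;
- $v$ is wide and no route contains both $v$ and $v'$.

The layout brackets each maximal run of consecutive children that are not open.

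**Lemma 4.4.** The layout has width at most $B/20$. Moving $k_w$ between $k'$ and $k>k'$ costs $O(s^k)$, and each visit to a hole costs $O(1)$. All other costs are $O(1)$ per access in expectation.

*Proof.* Call a vertex *clear* if it lies on no route of a proper ancestor.

*Width.* Follow open children from any vertex. We first stay on the routes of one owner, and we leave them only into clear vertices. We then descend within a stage through clear vertices. If we reach a tail, we follow its routes and leave them only into clear children of heads. From there we are stopped at the holes.

So at most $s^{3A}$ vertices of the gadget are reachable. Each contributes at most $q+1$ brackets and the root of one further gadget. A bracket spans at most $s$ children. Over $\ell$ tiers, the width is at most $s^{4A^3}\le B/20$.

*Search.* The route from the root of a gadget is open, and its end is wide. All but $q$ of any $s$ visited siblings are clear, and hence open. Let $u$ be such a vertex. If $u$ is not a tail, its target is open unless $u$ is a hole, which costs one bracket. If $u$ is a tail, it owns its routes, and the path to its target is open with probability at least $1-q/s$. The exceptional cases cost at most $H$ brackets per tier, or $A^{O(1)}/s$ per access in expectation.

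*Updates.* Replacing a route changes brackets only at vertices of the old or new route. Any bracket lies in at most $(H+1)\ell$ others. By Lemma 2.4, the replacement costs $A^{O(1)}$. There are $O(1/\tau)$ replacements per visit, which gives $o(1)$ per access.

Moving $k_w$ affects the brackets of the $O(s^k)$ vertices from $w$ down to position $k$. Each has at most one bracket, except for $A^{O(1)}$ vertices on routes. These exceptions and the enclosing brackets add $A^{O(1)}\le s$. ∎

**Lemma 4.5.** Given the future episodes, the holes can be chosen so that moving and visiting them costs $O(A/\log A)$ per access in expectation.

*Proof.* Fix a head $w$ of depth $d_w$, and let $\beta=s^{A-d_w}/(A\Delta)$. An episode *tests* position $k$ if it visits the $s^k$ descendants of $w$ at that position of its stage. This has probability $\beta s^{-k}$.

Let $L=\lfloor\frac14\log A\rfloor$. For $2\le k\le A-2$, divide the episodes of the gadget into consecutive *$k$-periods* of length $Ls^k/\beta$. These partitions are nested. A $k$-period is *quiet* if none of its episodes tests $k$. This has probability at least $4^{-L}\ge A^{-1/2}$.

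Let $k_w$ be the largest $k$ whose current period is quiet, and let $k_w=1$ if there is none.

A move between $k'$ and $k>k'$ occurs at the start or end of a $k$-period throughout which $k_w=k$. Charge its cost $O(s^k)$ to that period. These periods are disjoint, so moves cost $O(\beta/L)$ per episode, apart from an additive term independent of $m$.

Holes of $w$ are visited only when an episode tests position $1$ and no current period is quiet. Condition on the episode testing position $1$. The other episodes are independent, and each tests at most one position. Their test indicators are therefore negatively associated. Hence increasing events on disjoint sets of them hold jointly with probability at most the product of their probabilities [DR98]. So no current period is quiet with probability at most
$$(1-A^{-1/2})^{A-3}\le1/L .$$
The expected number of visits to holes of $w$ is thus at most $s\cdot(\beta/s)/L=\beta/L$ per episode.

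The values $\beta$ sum to $N/A$ over all heads of a gadget. The cost is therefore $O(1/(AL))$ per visit, and each access makes $A^2$ visits. ∎

*Proof of Theorem 4.1.* Every online algorithm pays $\Omega(A)$ per access by Lemma 4.3. The offline algorithm pays $O(A/\log A)$ by Lemmas 4.4 and 4.5. The ratio is $\Omega(\log A)=\Omega(\log\mu)$. ∎

## A Proof of Lemma 2.4

**One bracket at the root.** We first add a bracket around consecutive entries of the root. Let $a$ and $a'$ be the keys immediately to its left and right. Both lie in the root. Items are separated and flanked by pairs of keys, so the root also has a key to the left of $a$ and one to the right of $a'$.

Split the root at $a$, and split the right part at $a'$. The new root holds $a$ and $a'$ and has three children, the middle one being the desired bracket. Rotate $a$ down into the left child, which adopts the middle child. Then join the left and right children at $a'$, which removes the new root. The reverse sequence deletes a maximal bracket. Both take $O(1)$ operations.

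**General case.** As in the classical bound on rotation distance, we pass through a canonical form. Let $b=\lfloor B/20\rfloor$. The *atoms* are the maximal unaffected brackets and the items outside them. They are the same in both layouts, and there are at most $(k+1)b$ of them. The *comb* keeps the unaffected brackets and adds a bracket around the first $jb$ atoms for every possible $j\ge1$. It suffices to turn either layout into the comb, since all steps are reversible.

Sweep from left to right. The entries of the root are the latest comb bracket, fewer than $b$ pending atoms, and a queue that initially holds all entries of the root. Process the first entry of the queue as follows.

- If it is an atom, make it pending. When $b$ atoms are pending, add the next comb bracket.
- Otherwise, if at least two entries follow it, put a temporary bracket around them. Then delete the first entry's bracket.

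A temporary bracket is always last in the queue, so deleting it creates no further one. There are thus at most $k$ temporary brackets and $k+1$ comb brackets, for $O(k+1)$ operations in total.

The queue never has more than $b+1$ entries. Every node therefore has at most $2b+2$ entries, and at most $8b+10\le B-1$ keys. ∎
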